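# Optimal Parallel Bellman–Ford Iterations with Fewer Processors than Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bellman–Ford iteration when at most $p$ of its $n$ components are updated at each stage, according to a deterministic schedule fixed in advance. We show that the worst-case number of stages is minimized by letting each processor cycle through its own fixed, nearly equal share of the nodes. This holds exactly when $n$ is large and $n/p$ is bounded and bounded away from the integers. It holds within a factor $1+o(1)$ for all $p$.

## 1. INTRODUCTION.

Suppose that the distances from $n$ nodes to a common destination are computed by the Bellman–Ford iteration. With $n$ processors, the Jacobi version (all nodes are updated at every stage) terminates within $n$ stages. Tsitsiklis [1], extending a result of Smart and White [2] to monotone iterations, showed that no other choice of the updated components is faster. He pointed out that this comparison does not apply when there are only $p<n$ processors. We ask what replaces it, for schedules that are chosen before the arc lengths are known.

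For $p=1$, this is Karp's problem of finding a shortest sequence that contains all permutations of $n$ symbols as subsequences [3]. Kleitman and Kwiatkowski [4] proved that such a sequence has length at least $n^2-C_\delta n^{7/4+\delta}$ for every $\delta>0$; see [5] for constructions. Their theorem implies that $p$ processors need $(1-o(1))n^2/p$ stages, which is the best earlier bound that we know of. Emulating the Jacobi iteration takes $n\lceil n/p\rceil$ stages, which can be almost twice as many. The lower bounds of Eppstein [6] and of Hu and Kozma [7] concern the related problem in which single arcs are relaxed sequentially.

In this note, we close this gap. Write $n=kp+r$, with $0\le r<p$. If $n/p$ stays in a compact set containing no integer and $n$ is large, the optimal number of stages is exactly

$$kn+(k+1)r=\frac{n^2}{p}+\frac{r(p-r)}{p}.$$

The same formula is asymptotically correct for all $p$. We also treat the instances that the Jacobi iteration solves within a given number $h$ of stages. The proof follows the stability method of extremal graph theory [8]. We first show that a nearly optimal schedule updates almost every node with a fixed period, and we then remove the error terms by an absorption argument in the spirit of [9].

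## 2. COMPARISON RESULTS.

The nodes are $0,1,\ldots,n$, and $0$ is the destination. An *instance* is a directed graph on these nodes, with arc lengths $a_{ij}$, in which all cycles have positive length and every node has a path to $0$. Let $x^*$ be the vector of shortest distances. A *schedule* for $p\le n$ processors is a sequence of sets $U(1),\ldots,U(T)\subset\{1,\ldots,n\}$ with $|U(t)|\le p$. It defines the iteration

$$x_i(t)=\min_j\{a_{ij}+x_j(t-1)\},\qquad i\in U(t),\tag{1}$$

$$x_i(t)=x_i(t-1),\qquad i\notin U(t),\tag{2}$$

where $x_0(0)=0$ and $x_i(0)=\infty$ for $i\ne0$.

The *depth* of an instance is the number of stages in which the Jacobi iteration reaches $x^*$. Equivalently, it is the least $h$ such that every node has a shortest path with at most $h$ arcs. Given $h$ with $1\le h\le n$, we call a schedule *valid* if $x(T)=x^*$ for every instance of depth at most $h$. For $h=n$, this includes all instances. Let $T(n,p,h)$ be the least number of stages in a valid schedule.

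Throughout, $n=kp+r$ with $0\le r<p$, and

$$q=k(k+1),\qquad S=kh+\min\{h,(k+1)r\},\qquad Q=kn+(k+1)r=(2k+1)n-qp.\tag{3}$$

Thus, $Q$ is the value of $S$ for $h=n$. In the *static schedule*, $r$ processors own $k+1$ nodes each, the others own $k$ nodes each, and every processor updates its own nodes cyclically. Part (a) of our first result is a standard observation (cf. [7]).

**Proposition 1:** a) A schedule is valid if and only if, for all distinct $i_1,\ldots,i_m\in\{1,\ldots,n\}$ with $m\le h$, there exist $t_1<\cdots<t_m$ with $i_j\in U(t_j)$.
b) The first $S$ stages of the static schedule are valid. In particular, $T(n,p,h)\le S$.

**Proof:** a) By monotonicity, $x(t)$ is nonincreasing and $x(t)\ge x^*$. If $i_m,\ldots,i_1,0$ is a shortest path, induction gives $x_{i_j}(t)=x^*_{i_j}$ for $t\ge t_j$. The condition is therefore sufficient. Conversely, take the complete graph, set $i_0=0$, and give length $1$ to the arcs $(i_j,i_{j-1})$ and length $n+1$ to all others. This instance has depth $m$. A finite value of $x_i(t)$ is always the length of a walk whose nodes were updated at increasing stages, beginning with the node next to $0$. Since $i_m$ has only one shortest walk, the condition is necessary.

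b) The wait for the next update of a node is at most $k+1$ stages for $(k+1)r$ of the nodes, and at most $k$ stages for the rest. **Q.E.D.**

From now on, "node" means one of $1,\ldots,n$. Consider a schedule with $N-1$ stages. We set $U(N)=\emptyset$ and extend $U$ to all integers with period $N$. An interval $(u,v]=\{u+1,\ldots,v\}$ is *free* for node $i$ if $i$ is updated at none of its stages, except possibly the last. Subintervals of free intervals are free, and an interval of length 1 is free for every node. An *obstruction* is a cover of $\{1,\ldots,N\}$ by at most $h$ intervals, assigned to distinct nodes for which they are free.

**Lemma 1:** A valid schedule has no obstruction.

**Proof:** Shrink an obstruction to a partition into intervals $(u_{j-1},u_j]$, free for distinct nodes $i_j$, where $0=u_0<\cdots<u_m=N$. The stages of Prop. 1(a) satisfy $t_j\ge u_j$, by induction. This contradicts $t_m\le N-1$. **Q.E.D.**

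The next lemma shows that, around any one stage, every schedule has free intervals that cover as much as those of the static schedule.

**Lemma 2:** For every stage $\tau$, the nodes can be divided into $r$ groups of size $k+1$ and $p-r$ groups of size $k$, and given free intervals $J_i(\tau)=\{\tau-d_i^-,\ldots,\tau+d_i^+\}$, with the following property. In a group of size $b$, each of $d_i^-$ and $d_i^+$ takes every value $0,\ldots,b-1$ exactly once.

**Proof:** Rank the nodes from $0$ to $n-1$ by the time of their first update at or after $\tau$. Give the node of rank $\rho$ the value $d_i^+=\lfloor\rho/p\rfloor$. At most $dp$ nodes are updated in $d$ stages, so $i$ is not updated at $\tau,\ldots,\tau+d_i^+-1$. Define $d_i^-$ in the same way, looking backwards from $\tau-1$. Then $J_i(\tau)$ is free for $i$.

Regard node $i$ as an edge $(d_i^-,d_i^+)$ of a bipartite multigraph on two copies of $\{0,\ldots,k\}$, and add $p-r$ dummy edges $(k,k)$. The result is $p$-regular and, by König's theorem, splits into $p$ perfect matchings. With the dummy edges deleted, these are the required groups. **Q.E.D.**

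**Assumption 1:** The integer $k\ge1$ and the number $\epsilon>0$ are fixed, and
a) $r\ge\epsilon n$;
b) $(k+1)r+\epsilon n\le h\le n$.

Since $n-(k+1)r=k(p-r)$, the assumption says, for $h=n$, that $n/p$ stays away from the ends of $(k,k+1)$. It implies that $S=kh+(k+1)r$ and that $r$, $p-r$, $h$ and $S$ are all of order $n$. Until the end of the proof of Prop. 3, we consider sequences of schedules that satisfy Assumption 1, with $n\to\infty$.

A *weighting* assigns a number $z_{iI}\ge0$ to each node $i$ and each interval $I$ of length at most $2k+2$ that is free for $i$. We require that the weights be uniformly $O(1/n)$ and invariant under translation by $N$. We also require that, in one period, each node have total weight at most $1$ and all nodes together have total weight at most $h$. The *coverage* of a stage is the total weight of the intervals containing it.

**Lemma 3:** Suppose that the schedules are valid and that $N=\Theta(n)$. If a weighting gives the same coverage $\sigma$ to every stage, then $\sigma\le1+o(1)$.

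**Proof:** Suppose that $\sigma\ge1+\gamma$ along a subsequence, for a fixed $\gamma>0$. Divide the weights by $\sigma$ and let $z_I=\sum_i z_{iI}$. Every stage now has coverage $1$. Hence, the intervals ending at $t$ have the same total weight as those starting at $t+1$.

Split $\{1,\ldots,N\}$ into $O(n^{3/4})$ segments of length at most $n^{1/4}$, and treat them independently. In each segment, draw an interval $I$ containing the first stage, with probability $z_I$. Until the segment is covered, draw an interval that starts just after the previous one ends, with probability proportional to $z_I$. By induction on the starting stage, every interval $I$ that meets the segment is drawn with probability $z_I$.

Set aside the first interval of each segment, and all drawn intervals with $z_I<n^{-1/2}$. Their expected number is $O(n^{3/4})$, so there are $o(n)$ of them with probability tending to 1. Let each remaining interval $I$ place a load $z_{iI}/z_I=O(n^{-1/2})$ on node $i$. The total load of a node has mean at most $1/(1+\gamma)$, and it is a sum of independent contributions of size $O(n^{-1/4})$, one for each segment. By the Chernoff bound, it exceeds $1$ with probability $\exp(-\Omega(n^{1/4}))$. Similarly, with probability tending to 1, there are at most $h/(1+\gamma/2)$ remaining intervals.

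Fix an outcome in which these bounds hold and no load exceeds 1. Each remaining interval distributes a unit load among nodes for which it is free. By Hall's theorem, these intervals can be assigned to distinct such nodes. Cover the other $o(n)$ stages by intervals of length 1, assigned to unused nodes. This gives an obstruction, contradicting Lemma 1. **Q.E.D.**

Given numbers $b_i$, we say that node $i$ is *periodic* in an interval if the stages of that interval at which it is updated are exactly those of one residue class modulo $b_i$.

**Proposition 2:** Let Assumption 1 hold, and suppose that the schedules are valid and that $N=S+o(n)$. Then there exist $b_i\in\{k,k+1\}$ such that:
a) The number of nodes with $b_i=k+1$ is $(k+1)r+o(n)$.
b) For every fixed $W$, node $i$ is periodic in $(t,t+W]$ for all but $o(n^2)$ pairs $(i,t)$ with $0\le t<N$.

**Proof:** Fix $\eta\in(0,1)$. Let $y_i$ be the largest $y\in\{1,\ldots,2k+2\}$ such that at least $\eta N$ of the intervals $(t,t+y]$, $0\le t<N$, are free for $i$. Let $Y$ be the sum of the $h$ largest $y_i$. We first show that

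$$Y\le S+o(n).\tag{4}$$

For each of these $h$ nodes, spread a unit weight per period uniformly over its free intervals of length $y_i$. This is a weighting, which we call $z'$. Its coverage $c(t)$ is $O(1)$ and has mean $Y/N$. We shall use Lemma 2 to make the coverage constant.

Choose the intervals $J_i(\tau)$ and their groups periodically in $\tau$. Let $w_i(\tau)=1$ in the groups of size $k+1$ and $w_i(\tau)=\theta$ in the others, where

$$\theta=\frac{h-(k+1)r}{k(p-r)}\in(0,1].$$

Then $\sum_i w_i(\tau)=h$. The sum of $w_i(\tau)$ over the nodes with $\tau+j\in J_i(\tau)$ equals

$$K(j)=r\,(k+1-|j|)_++\theta(p-r)\,(k-|j|)_+,$$

and $\sum_jK(j)=S$. For $|\zeta|=1$, let $D_b=1+\zeta+\cdots+\zeta^{b-1}$. Since $|D_{k+1}-D_k|=1$, we have

$$\sum_jK(j)\zeta^j=r|D_{k+1}|^2+\theta(p-r)|D_k|^2\ge\frac{\epsilon n}{2k}.\tag{5}$$

After division by $N$, this is a trigonometric polynomial of degree $k$ with bounded coefficients, bounded away from zero. Its reciprocal has a bounded second derivative, and therefore has Fourier coefficients $\kappa(j)=O(1/(1+j^2))$. It follows that the convolution $g=\kappa*(Y/N-c)$ has period $N$ and mean zero, and that

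$$K*g=Y-Nc,\qquad |g|\le M,$$

for a constant $M$ independent of $n$.

Let $\delta=1/(1+M)$, so that $1-\delta+\delta g\ge0$. Start with $\delta z'$ and, for every $i$ and $\tau$, add the weight $(1-\delta+\delta g(\tau))w_i(\tau)/N$ to the pair $(i,J_i(\tau))$. Each pair receives at most $2k+1$ such additions, so all weights are $O(1/n)$. Since $g$ has mean zero, each node has total weight at most 1, and all nodes together have total weight $h$. The coverage of every stage $t$ is

$$\delta c(t)+\frac{(1-\delta)S+\delta(Y-Nc(t))}{N}=\frac{S+\delta(Y-S)}{N}.$$

Lemma 3 now yields Eq. (4).

Since Eq. (4) holds for each fixed $\eta$, it also holds if $\eta\to0$ sufficiently slowly, and we make such a choice. We have $(k+1)h\ge S+\epsilon n$, so the $h$th largest $y_i$ is at most $k$ for large $n$. Therefore,

$$\sum_i y_i\le Y+k(n-h)\le Q+o(n).\tag{6}$$

A *gap* of node $i$ is an interval $(u,v]$ between two consecutive updates $u,v$ of $i$. In one period, the gaps of each node have total length $N$, and there are at most $pN$ gaps altogether. To a gap of $i$ with length $\ell$ we attach the number

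$$e=q-(2k+1-y_i)\ell=(\ell-k)(\ell-k-1)+(y_i-\ell)\ell.$$

By Eqs. (3) and (6), the sum of $e$ over all gaps is at most $N(\sum_i y_i-Q)\le o(n^2)$. Call a gap *regular* if $\ell=y_i\in\{k,k+1\}$, in which case $e=0$. The other gaps are of two kinds.

(i) If $\ell>y_i$ and $y_i\le2k+1$, the gap contains $\ell-y_i\ge\ell/(2k+2)$ free intervals of length $y_i+1$. By the definition of $y_i$, these gaps have total length at most $(2k+2)\eta Nn=o(n^2)$. Each has $e\ge-2k\ell$.

(ii) If $\ell\le y_i$, then $e\ge1$. If $y_i=2k+2$, then $e=q+\ell$. In both cases, $e\ge\ell/(2k+2)$.

It follows that the irregular gaps have total length $o(n^2)$. In particular, $y_i\in\{k,k+1\}$ for all but $o(n)$ nodes. Set $b_i=y_i$ for these nodes and $b_i=k$ for the others. Part (b) holds because a node is periodic in any interval that meets only its regular gaps.

Finally, let $n_1$ be the number of nodes with $b_i=k+1$. Equation (6) gives $n_1\le(k+1)r+o(n)$. Counting the regular gaps gives $n/k-n_1/q=\sum_i1/b_i\le p+o(n)$, which is the reverse inequality. **Q.E.D.**

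Proposition 2 shows that a nearly optimal schedule resembles the static one at most nodes and at most times. Our main result is that the exceptions cannot be used to save even one stage.

**Proposition 3:** For every $k$ and $\epsilon$, there exists $n_0$ such that, if Assumption 1 holds and $n\ge n_0$, then

$$T(n,p,h)=kh+(k+1)r.\tag{7}$$

**Proof:** Otherwise, there is a sequence of valid schedules with $S-1$ stages, so that $N=S$. Let $b_i$ be as in Prop. 2. We construct an obstruction in four steps.

(i) *Blocks.* Fix an integer $\lambda\equiv1\pmod q$ such that

$$\lambda\ge2q(2k+1)+q,\qquad (2q+k)(k+1)/\lambda\le\epsilon/2,\tag{8}$$

and let $L=q\lambda$. Let $E=o(n^2)$ be the number of exceptional pairs in Prop. 2(b) for $W=2L$. Call a time $t$ *good*, and a node *typical*, if it occurs in at most $\sqrt E$ of these pairs. All but $o(n)$ times are good, and all but $o(n)$ nodes are typical.

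Partition $\{1,\ldots,N\}$ into *blocks* of length $L$ and one special block with length in $[L,2L)$. A block $(t,t']$ is good if $t$ is good, and bad otherwise. The special block has $\Omega(n)$ possible positions, so we can take it to be good. There are $o(n)$ bad blocks.

For $b\in\{k,k+1\}$, a *$b$-tile* is an interval $(t,t+b]$, and its *class* is $t$ modulo $b$. Any interval of length at least $q$ can be partitioned into tiles. Moreover, for either tile length, this can be done with at most $k$ tiles of that length. A node that is periodic in a block also has a class there, namely the residue of its updates. All $b_i$-tiles of that class in the block are free for it.

In a good block, let $\mu_u$ and $\nu_w$ be the sizes of the classes of nodes with $b_i=k$ and $b_i=k+1$, respectively. By Prop. 2(a), their averages are $p-r+o(n)$ and $r+o(n)$. By the Chinese remainder theorem, any two classes $u$ and $w$ are updated together at some stage of the block, so $\mu_u+\nu_w\le p$. Hence, uniformly over all good blocks and all classes,

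$$\mu_u=p-r+o(n),\qquad\nu_w=r+o(n).\tag{9}$$

(ii) *Removing the exceptions.* Each node will have a *value* $v_i$ and one of three states. A *loose* node is typical and has value $b_i$. A *pinned* node is assigned to a free interval, and its value is the length of that interval. A *discarded* node has value 0.

Initially, the typical nodes are loose and the others are discarded. Partition the bad blocks into $(k+1)$-tiles. Every $(k+1)$-tile is free for at least $n-kp=r$ nodes, so we can pin distinct loose nodes to these $o(n)$ tiles. The total value is now $Q+o(n)$. By discarding $o(n)$ more loose nodes, we arrange that $Q-o(n)\le\sum_i v_i\le Q$.

Suppose that $\sum_i v_i<Q$. Choose a good block that has not been used before, and a window of $q$ stages in its middle. We claim that some node $i$ is not updated during $v_i$ consecutive stages of the window. This is trivial if some $v_i$ is zero. Otherwise, if the claim failed, every node would be updated in the window at least

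$$\lfloor q/v_i\rfloor\ge2k+1-v_i$$

times, where we used $(v_i-k)(v_i-k-1)\ge0$. Summing gives $qp\ge(2k+1)n-\sum_i v_i$, that is, $\sum_i v_i\ge Q$, a contradiction. (This count is a finite form of the density bound in windows scheduling [10].)

The node $i$ of the claim has a free interval of length $v_i+1\le q+1$, at least $q$ stages away from both ends of the block. Pin it there, releasing its previous interval if it had one. If that interval was a tile of a bad block, pin a loose node to the tile instead. This replacement raises the total value by 0 or 1; in the latter case, shorten the new interval of $i$ by one stage. Altogether, the total value has risen by exactly 1. Only $o(n)$ such steps are needed to reach $\sum_i v_i=Q$, so unused blocks and replacement nodes are always available.

The pinned intervals are now disjoint and cover the bad blocks. Let $m_b$ be the number of loose nodes with $b_i=b$, and let $m'=m_k-(n-h)$. Then

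$$m_{k+1}=(k+1)r+o(n),\qquad m'=h-(k+1)r+o(n).$$

Both numbers are at least $\epsilon n-o(n)$. Since $N=Q-k(n-h)$, the number of uncovered stages is exactly

$$km'+(k+1)m_{k+1}.\tag{10}$$

(iii) *Tiling the remaining stages.* Let $\{b,b'\}=\{k,k+1\}$. A *$b$-absorber* consists of $q$ consecutive pairs of tiles, each pair being a $b$-tile followed by a $b'$-tile. Its first tile is called a *wildcard*. Let $t_j=t_0+j(2k+1)$, $0\le j\le q$, be the endpoints of the pairs. If we reverse the order of the two tiles in each of the first $j$ pairs, where $0\le j<q$, the classes become

$$\begin{aligned}&t_1,\ldots,t_{q-1}\ \text{ together with }t_j&&\text{for the $b$-tiles},\\&t_0,\ldots,t_q\ \text{ with }t_j\text{ omitted}&&\text{for the $b'$-tiles}.\end{aligned}$$

As $j$ runs through $0,b',\ldots,(b-1)b'$, the number $t_j$ is constant modulo $b'$ and takes every value modulo $b$. Thus, the absorber can be retiled so that the class of the wildcard is replaced by any desired class, while the multiset of classes of the other tiles is unchanged.

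A *pattern* is a tiling of $\lambda$ stages that begins with a $k$-absorber and a $(k+1)$-absorber. A block of length $L$ is *standard* if it is tiled by $q$ translates of one pattern. Since $\lambda\equiv1\pmod q$, the $b$-tiles of a standard block that are not wildcards are equally divided among the $b$ classes.

Tile the uncovered parts of the special block, and of the good blocks containing a pinned interval, arbitrarily. This takes $o(n)$ tiles. Make all other good blocks standard. There is a pattern with at most $2q+k$ tiles of length $k+1$. If we use it everywhere, Eq. (8) and the inequality $N\le(k+1)n$ show that there are fewer than $m_{k+1}$ such tiles in all. There is also a pattern with at most $2q+k$ tiles of length $k$. Using it everywhere gives fewer than $m'$ tiles of length $k$ and hence, by Eq. (10), more than $m_{k+1}$ tiles of length $k+1$.

Change the blocks from the first pattern to the second, one at a time. At some block, the number of $(k+1)$-tiles reaches or passes $m_{k+1}$. By Eq. (10), this number is always congruent to $m_{k+1}$ modulo $k$. The possible numbers of $(k+1)$-tiles in one block form an arithmetic progression with difference $k$. We can therefore retile that block, giving up its standard form, so that there are exactly $m_{k+1}$ tiles of length $k+1$ and $m'$ tiles of length $k$. There remain $\Omega(n)$ wildcards of each length.

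(iv) *Assigning the tiles.* Fix $b\in\{k,k+1\}$. There are at most $m_b$ tiles of length $b$ from step (iii), and we match them to the $m_b$ loose nodes with $b_i=b$. A wildcard *accepts* every such node that is periodic in its block. Any other tile accepts those that are periodic in its block and have its class. Let $X$ be a nonempty set of these tiles, and let $\Gamma$ be the set of nodes accepted by at least one of them. We verify Hall's condition $|X|\le|\Gamma|$.

Suppose that $X$ contains a wildcard. Then $|\Gamma|\ge m_b-o(n)$, and there is nothing to prove if $|\Gamma|=m_b$. Otherwise, some typical node is rejected by every wildcard in $X$. So $X$ contains only $o(n)$ wildcards, and $|X|\le m_b-\Omega(n)\le|\Gamma|$.

Suppose that $X$ contains no wildcard. By Eq. (9), each class in a good block contains $m_b/b+o(n)$ loose nodes, so $|\Gamma|=\Omega(n)$. In any one standard block, $X$ meets at most $b|\Gamma|/(m_b-o(n))$ classes. It therefore contains at most a fraction $|\Gamma|/(m_b-o(n))$ of that block's $b$-tiles other than wildcards. There are at most $m_b-\Omega(n)$ such tiles in all, and only $o(n)$ tiles lie outside the standard blocks. Hence,

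$$|X|\le(1-\Omega(1))|\Gamma|+o(n)\le|\Gamma|.$$

The required matchings therefore exist. Retile each absorber to suit the class of the node matched to its wildcard, and redistribute the nodes of that absorber according to their classes. Every tile is then free for its node. Together with the pinned intervals, the tiles cover $\{1,\ldots,N\}$ and leave $m_k-m'=n-h$ loose nodes unused. This is an obstruction, contradicting Lemma 1. **Q.E.D.**

Neither part of Assumption 1 can simply be dropped. If $r=0$, $h=n$ and $k\ge2$, the static schedule cycles through $k$ disjoint sets. Every permutation of the nodes passes from one set to another at least $k-1$ times, with a wait of at most $k-1$ stages each time, so $T(n,p,n)\le S-k+1$. If $r<h\le(k+1)r$, a sequence needs all $S=(k+1)h$ static stages only if its $h$ nodes have period $k+1$ and are updated at the multiples of $k+1$. There are only $r$ such nodes, so $T(n,p,h)<S$. The next result bounds the possible savings without Assumption 1.

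**Proposition 4:** As $n\to\infty$, uniformly in $1\le p\le n$ and $1\le h\le n$,

$$S-o(n^2/p)\le T(n,p,h)\le S.$$

In particular, $T(n,p,n)=(1-o(1))Q$ uniformly in $p$.

**Proof:** It suffices to prove the lower bound along sequences with $n/p\to\alpha\in[1,\infty]$ and $h/n\to\beta$. Since $S\le2hn/p$, we may assume that $\beta>0$.

If $\alpha=\infty$, list the updates of a valid schedule with $T$ stages in one sequence, and keep only the $h$ least frequent nodes. The resulting sequence has length at most $pTh/n$ and contains all permutations of these nodes. By the theorem of [4], its length is at least $(1-o(1))h^2$. Thus, $T\ge(1-o(1))hn/p$, whereas $S\le h(n/p+1)$.

If $\alpha$ is finite and not an integer, take a small $\epsilon>0$ and let $h'=\max\{h,\lceil(k+1)r+\epsilon n\rceil\}$. Proposition 3 applies to $h'$. By appending static stages to a valid schedule, we obtain

$$T(n,p,h')\le T(n,p,h)+(k+1)(h'-h).$$

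It follows that $T(n,p,h)\ge S-\epsilon n-1$, and $\epsilon$ is arbitrary.

Finally, $S/n$ is a continuous function of $(n/p,h/n)$, and $T(n,p,h)$ is nonincreasing in $p$. The case of an integer $\alpha\ge2$ therefore follows from the previous one by increasing $p$ slightly. If $\alpha=1$, then $S=h+o(n)$ and $T(n,p,h)\ge h$. **Q.E.D.**

## 3. APPLICATIONS.

Suppose that $p/n$ stays in a compact subset of $(1/2,1)$ and that $n$ is large. Then $k=1$ and $r=n-p$, and Prop. 3 gives

$$T(n,p,n)=n+2(n-p).$$

The comparison in [1] shows that a schedule cannot be faster than the Jacobi iteration. In this range, we now know that the best schedule loses exactly two stages for each missing processor. For example, with $p=2n/3$ the optimum is $5n/3$, whereas counting updates by means of [4] gives only $(3/2-o(1))n$. More generally, Prop. 3 shows that $T(n,p,n)=Q$ for all but $o(n)$ of the values $p=1,\ldots,n$.

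It may seem preferable to share the processors equally among the nodes. For $p=2n/3$, one could divide the nodes into three equal sets and leave them idle in turn. The intervals $(2j,2j+2]$, $0\le j<n$, are then free for distinct nodes, so this schedule needs $2n$ stages. A linear loss is in fact unavoidable under Assumption 1. By Prop. 2, a valid schedule with $S+o(n)$ stages updates $\Omega(n)$ nodes $N/k+o(n)$ times each, and $\Omega(n)$ other nodes $N/(k+1)+o(n)$ times each. A valid schedule that updates all nodes equally often therefore needs $S+\Omega(n)$ stages.

The results also apply to the linear iteration $x:=Ax+b$, when it is known only that $A\ge0$ and $A^h=0$. Such a system is triangular in an unknown ordering, and its chains of dependence have at most $h$ variables. A variable becomes correct when it is updated after all the variables on which it depends have become correct. Hence, a schedule satisfying the condition of Prop. 1(a) solves every such system from every initial vector. Systems consisting of a single chain show that the condition is also necessary, so the optimal number of stages is again $T(n,p,h)$.

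Our lower bounds concern deterministic schedules that are fixed in advance, with one node update per processor in each stage. They do not cover randomized or adaptive schedules, schedules designed for a particular sparse graph, or methods that relax individual arcs. We have not estimated the threshold $n_0$ in Prop. 3, and we have not determined $T(n,p,h)$ exactly outside Assumption 1.
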